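\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\sE}{\mathsf E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bd}{\rightsquigarrow}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Locally Optimal Transport between Random Measures}
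\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all cyclically monotone couplings with bounded mean displacement
between two jointly ergodic random measures $\lambda^\bullet$ and $\mu^\bullet$
on $\R^d$ with finite quadratic transportation cost. No invariance is required
of the coupling. The measure $\lambda^\bullet$ has a continuous density bounded
above and below, $\mu^\bullet$ is arbitrary, and no mixing is assumed. Almost
surely these couplings form a continuous family indexed by the mean displacement
$z\in\R^d$. Each member is equivariant and optimal for the cost $|x+z-y|^2$.
Consequently, a locally and asymptotically optimal coupling is the optimal
coupling, which answers a question of Huesmann in this setting. The proof rests
on a homogenization theory for the difference of two Brenier potentials which
needs no regularity of the transport maps.
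\end{abstract}
\maketitle

\section{Introduction and Statement of Main Results}

Let $\lambda^\bullet$ and $\mu^\bullet$ be random measures of unit intensity on
$\R^d$. They are defined on one probability space $(\Omega,\mathfrak A,\P)$, on
which $\Z^d$ acts by an ergodic measure preserving flow $(\theta_j)$. Both are
equivariant, that is $\lambda^{\theta_j\omega}(\cdot+j)=\lambda^\omega$ and
likewise for $\mu^\bullet$. The mean transportation cost of a coupling
$q^\bullet$ of the two measures is
$$\mathfrak C(q^\bullet)=\sup_B\frac1{|B|}\,
\EE\int_{\R^d\times B}|x-y|^2\,q^\bullet(dx,dy),$$
where $B$ runs through the finite unions of translates of a fundamental region.
Its infimum over all equivariant couplings is denoted by $\mathfrak c_{e,\infty}$.

Following \cite{HS,H}, a coupling is \emph{locally optimal} if its support is
almost surely cyclically monotone. It is \emph{asymptotically optimal} if
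$\mathfrak C(q^\bullet)=\mathfrak c_{e,\infty}$, and \emph{optimal} if it is
asymptotically optimal and equivariant. For $\mathfrak c_{e,\infty}<\infty$ and
absolutely continuous $\lambda^\bullet$, Huesmann proved that there is exactly
one optimal coupling and that it is locally optimal
\cite[Theorems 1.1 and 4.6]{H}. He asked whether local and asymptotic optimality
alone force uniqueness \cite[Remark 4.4(iv)]{H}.

Behind this lies a more basic question. Local optimality is a property of a
single realization, and it is the property which limits of optimal couplings on
bounded regions inherit under arbitrary boundary conditions. How many locally
optimal couplings does a typical realization have? Can they break the symmetry
of the problem? We answer these questions under the assumption
\begin{equation}\tag{A}\label{A}
\mathfrak c_{e,\infty}<\infty,\qquad \lambda^\omega=g^\omega dx
\ \text{ with $g^\omega$ continuous and }\Lambda^{-1}\le g^\omega\le\Lambda,
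\end{equation}
where $\Lambda$ is any constant. The measure $\mu^\bullet$ may be a point
process, singular or diffuse, and it may depend on $\lambda^\bullet$ in any way.

By Rockafellar's theorem a locally optimal coupling has the form
$(\id,T)_*\lambda^\omega$, where $T$ is the gradient of a convex function on
$\R^d$. We call such a $T$ a locally optimal map and identify maps which agree
almost everywhere. Put $Q_n=[-2^{n-1},2^{n-1})^d$.

\begin{theorem}\label{main1}
Assume \eqref{A}. For almost every $\omega$ there is a family
$(S^\omega_z)_{z\in\R^d}$ of locally optimal maps from $\lambda^\omega$ to
$\mu^\omega$ with the following properties.
\begin{itemize}
\item[i)] A locally optimal map $T$ from $\lambda^\omega$ to $\mu^\omega$ satisfies
\begin{equation}\label{bdd}
\limsup_{n\to\infty}\fint_{Q_n}|T(x)-x|\,dx<\infty
\end{equation}
if and only if $T=S_z^\omega$ for some $z$. In this case
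$z=\lim_n\fint_{Q_n}(T(x)-x)\,dx$.
\item[ii)] For $0<\alpha<1$ and $|z|,|z'|\le M$,
$$\sup_{n\ge1}\fint_{Q_n}|S^\omega_z-S^\omega_{z'}|\,dx
\le C(\omega,\alpha,M)\,|z-z'|^\alpha .$$
\item[iii)] For each $z$ the coupling
$q_z^\bullet=(\id,S_z^\bullet)_*\lambda^\bullet$ is equivariant, and it is the
optimal coupling for the cost $|x+z-y|^2$.
\end{itemize}
\end{theorem}

The null set depends neither on $T$ nor on $z$. Thus a locally optimal coupling
satisfying \eqref{bdd} remembers exactly $d$ numbers from infinity. Some growth
condition is needed: every positive definite symmetric matrix of determinant one
is a locally optimal map from Lebesgue measure to itself. The second result is
the answer to Huesmann's question.

\begin{theorem}\label{main2}
Assume \eqref{A} and let $q^\bullet$ be a locally optimal coupling with
$\mathfrak C(q^\bullet)<\infty$. Then there is a random vector $Z$ with
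$q^\omega=q^\omega_{Z(\omega)}$ almost surely. If $q^\bullet$ is also
asymptotically optimal, then $Z=0$, so that $q^\bullet$ is the optimal coupling.
\end{theorem}

The question in \cite{H} also makes sense for degenerate densities, for
semicouplings, and for other costs and manifolds. We do not treat these cases.

\medskip
Theorem \ref{main1} is a Liouville theorem for the equation
$g(\nabla u)\det D^2u=\mu$. For $g\equiv1$ and periodic $\mu$, all entire convex
solutions were classified by Caffarelli and Li \cite{CL} for positive H\"older
densities, and by Jin, Li, Tran and Tu \cite{JLTT} for arbitrary measures. These
results need no growth condition. The case $g\equiv1$ is special. The equation
is then concave and affinely invariant, affine functions solve its
linearization, and $S_z=S_0(\cdot+z)$. All of this is lost when both marginals
vary. For instance, the cells of an allocation to a point process then change
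their shape with $z$.

For random data, Goldman, Huesmann and Otto \cite{GHO} compare a monotone
coupling with one Lebesgue marginal to the solution of a Poisson equation. Their
error is of order one at the microscopic scale, so it does not distinguish two
couplings. Huesmann and Wachtel \cite{HW} treat two general equivariant
measures, and obtain the optimal coupling from stationarized minimizers with
various boundary conditions. Holroyd, Janson and W\"astlund \cite{HJW} classify
locally optimal Poisson matchings on the line. Liouville theorems in
heterogeneous media go back to \cite{AL,MS}. They are known for linear problems
with ergodic coefficients \cite{BDKY,BFO}, and for smooth uniformly convex
Lagrangians with finite range of dependence \cite{AFK}. Our equation is
nonlinear, the medium is only ergodic, and the coefficients of the linearized
equation are degenerate matrix valued measures.

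We borrow several tools. Monotone graphs are parametrized following Minty, as in
\cite{AA}. The Brascamp--Lieb inequality was used for the stability of optimal
transport in \cite{DM}. Poincar\'e and Caccioppoli inequalities yield finite
dimensionality as in \cite{CM,Kl}. Oscillating test functions are classical
\cite{JKO}, and our $L^p$ estimate follows the scheme of \cite{CP}.

\subsection{Outline}
Section \ref{s:su} fixes the notation. In Section \ref{s:diff} we prove energy
estimates for the difference of two locally optimal maps, and deduce that these
maps form a set of finite dimension. Section \ref{s:corr} constructs correctors
for the linearized equation. In Section \ref{s:hom} we show that at large scales
every locally optimal map is close to some $S_z$, and that near $S_z$ the
difference of two maps rarely grows when we pass to smaller cubes. Section
\ref{s:u} makes this uniform over all maps by chaining, and stationarity then
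turns a statement about most points into one about the origin.

\section{Set-up}\label{s:su}
We assume \eqref{A} throughout and mostly omit $\omega$. Constants $c,C>0$ depend
only on $d$ and $\Lambda$ unless stated otherwise. We write $\rho_r$ for a
standard radial mollifier supported in the ball $B_r$. As in \cite{H}, $\Omega$
is a compact metric space with its completed Borel field. Some events and suprema
below involve a quantifier over convex functions. They are measurable because
projections of Borel sets are.

\subsection{Equivariant objects}
A random function is equivariant if $F^{\theta_j\omega}(\cdot+j)=F^\omega$. On
$\R^d\times\R^d$ we use the diagonal action, and a transport map $T$ is called
equivariant if $T-\id$ is. For an equivariant measure $m$ let $\av m$ be the
expected mass of a fundamental region. Functions on $\R^d$ are regarded as
densities. By the mass transport principle $\av m$ does not depend on the region.
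In particular, the two marginals of an equivariant measure on $\R^d\times\R^d$
have the same intensity.

Fix $0\le\kappa\in C_c^\infty(\R^d)$ with $\sum_{j\in\Z^d}\kappa(\cdot-j)=1$. Then
$\av m=\EE\int\kappa\,dm$. Integration by parts gives, for equivariant $F$ with
$\av{|F|}<\infty$,
\begin{equation}\label{div0}
m=\dv F\ \text{ or }\ m=\dv\dv F,\quad \av{m_-}<\infty
\qquad\Longrightarrow\qquad\av m=0 .
\end{equation}
We use the ergodic theorem in the following form. If $\av{|m|}<\infty$, then
almost surely $\ell_n^{-d}m(c_n+\ell_n\,\cdot)\to\av m\,dx$ vaguely whenever
$\ell_n\to\infty$ and $c_n=O(\ell_n)$.

\subsection{Potentials}
A \emph{potential} is a finite convex function on $\R^d$ of superlinear growth.
Conjugates and convex combinations of potentials are potentials. We freely use
the following facts \cite{RW}. Convergence of the gradients in $L^1_\loc$ implies
locally uniform convergence up to constants. Locally uniform convergence of
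potentials to a potential implies that of the conjugates. The graphs of the
subdifferentials then converge, and they are uniformly bounded over bounded sets
in either variable.

For a potential $u$ put $Y=(\id+\partial u)^{-1}$. The map
$\xi\mapsto(\xi-Y(\xi),Y(\xi))$ parametrizes $\{(x,y):x\in\partial u(y)\}$. Here
$Y$ is $1$-Lipschitz, and $DY$ is symmetric with $0\le DY\le I$. We define a
positive semidefinite matrix valued measure $H_u$ on $\R^d\times\R^d$ by
$$\int F\,dH_u=\int F(\xi-Y(\xi),Y(\xi))\;DY\cof(I-DY)\,d\xi .$$

\begin{lemma}\label{minty}
Let $\phi=u^*$.
\begin{itemize}
\item[i)] The image of $\tr H_u$ under $(x,y)\mapsto x+y$ has density at most $d$.
\item[ii)] If $u$ is smooth and $D^2u>0$, then
$$\int F\,dH_u=\int F(x,\nabla\phi(x))D^2\phi(x)\,dx
=\int F(\nabla u(y),y)\cof D^2u(y)\,dy .$$
\item[iii)] If $u_n\to u$ locally uniformly, then $H_{u_n}\to H_u$ vaguely.
\item[iv)] For $\psi\in C^1$ the $x$-marginal of $H_u\nabla\psi(y)$ is
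$D(\psi\circ\nabla\phi)$.
\end{itemize}
\end{lemma}
\begin{proof}
The eigenvalues of $DY\cof(I-DY)$ lie in $[0,1]$, which gives i). Part ii) is a
change of variables. Since $DY\cof(I-DY)=\cof(I-DY)-\det(I-DY)I$, part iii)
follows from the weak continuity of minors of uniformly Lipschitz maps. Part iv)
follows from ii) and iii) by approximation.
\end{proof}

\subsection{Cubes and solutions}
Cubes are half-open and parallel to the axes. The side of $Q$ is $\ell(Q)$, and
$sQ$ is the concentric dilate. A \emph{lattice cube} has the form $j+[0,2^k)^d$
with $j\in\Z^d$ and $k\ge0$. Put
$$\|F\|_Q=\sup_{k\ge0}2^{-k}\fint_{2^kQ}|F|\,dx
=\max\Big\{\fint_Q|F|\,dx,\ \tfrac12\|F\|_{2Q}\Big\}.$$
With $C_1=4\cdot8^d$ we have
\begin{equation}\label{child}
\|F\|_{Q'}\le C_1\|F\|_Q\quad\text{if }Q'\cap Q\ne\emptyset\text{ and }
\ell(Q)/2\le\ell(Q')\le\ell(Q).
\end{equation}

A \emph{solution} is a map $T=\nabla\phi$, with $\phi$ a potential, such that
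$T_*\lambda=\mu$. It is \emph{$\gamma$-flat on $Q$} if
$\|T-\id\|_Q\le\gamma\ell(Q)$. It is then also $\gamma$-flat on every $2^kQ$. Let
$\Sigma(M,Q)$ be the set of locally optimal maps with
$$\fint_{2^kQ}|T-\id|\,dx\le M(k+1)\qquad\text{for all }k\ge0 .$$
These maps are solutions, because $R^{-1}T(R\,\cdot)\to\id$ in $L^1_\loc$ as
$R\to\infty$. They satisfy $\|T-\id\|_{2^kQ}\le M(k+1)$.

To two potentials $\phi_0,\phi_1$ with conjugates $u_0,u_1$ we associate
\begin{gather*}
f=\phi_0-\phi_1,\qquad w=u_1-u_0,\qquad u_t=u_0+tw,\qquad T_t=\nabla u_t^*,\\
H=\int_0^1H_{u_t}\,dt,\qquad A=g(x)H .
\end{gather*}
The measures $H$ and $A$ are carried by
$\Gamma=\{(x,y):x\in\partial u_t(y)\text{ for some }t\in[0,1]\}$. For a measure
$m$ on $\Gamma$ and a cube $Q$ we write $m(Q)=m(\R^d\times Q)$.

\begin{lemma}\label{flat}
For every $\delta>0$ there is $\gamma>0$ with the following property. If
$T_0,T_1$ are $\gamma$-flat on $Q$, then $|x-y|\le\delta\ell(Q)$ for all
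$(x,y)\in\Gamma$ with $x\in Q$ or $y\in Q$.
\end{lemma}
\begin{proof}
Rescale $Q$ to the unit cube. Along any sequence with $\gamma\to0$ both maps
converge to $\id$ in $L^1_\loc$. Hence $u_t$ and $u_t^*$ converge up to constants
to $|\cdot|^2/2$, uniformly in $t$, and their subdifferentials converge to $\id$
uniformly on bounded sets.
\end{proof}

\subsection{The equivariant solutions}
Apply \cite[Theorems 1.1 and 4.6]{H} to $\lambda$ and $\mu(\cdot+z)$. We obtain a
unique optimal coupling $q_z=(\id,S_z)_*\lambda$ for the cost $|x+z-y|^2$. It is
locally optimal, and $\av{|S_z-\id|}\le C(\mathfrak c_{e,\infty}^{1/2}+|z|)$. By
the ergodic theorem $S_z$ is almost surely a solution. For the moment the null
set depends on $z$.

\begin{lemma}\label{mean}
$\av{S_z-\id}=z$.
\end{lemma}
\begin{proof}
Define $\tau_s(x)$ by $\int_0^{\tau_s(x)}g(x+te_i)\,dt=s$. The map
$x\mapsto x+\tau_s(x)e_i$ is equivariant and preserves $\lambda$. By optimality,
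$s\mapsto\av{g\,|\id+\tau_se_i+z-S_z|^2}$ is minimal at $s=0$. Since
$|\tau_s|\le\Lambda|s|$ and $\tau_s/s\to1/g$, its derivative there is
$2\av{\id+z-S_z}\cdot e_i$.
\end{proof}

\section{The difference of two solutions}\label{s:diff}
This section is deterministic. We show that the difference of two solutions
obeys, on flat cubes, the basic estimates of a uniformly elliptic equation. The
first step is a Poincar\'e inequality which requires no bound on $\det D^2u$. We
write $|v|_U^2=v\cdot Uv$.

\begin{lemma}\label{poincare}
Let $u$ be a smooth potential with $D^2u>0$ and $|\nabla u(y)-y|\le r$ on
$\overline B_{9r}$. Put $U=\cof D^2u$. For every smooth $\psi$ there is a constant
$m$ with
$$\int_{B_r}(\psi-m)^2(\det D^2u+\tr U)\,dy
\le Cr^2\int_{B_{9r}}|\nabla\psi|^2_U\,dy .$$
\end{lemma}
\begin{proof}
By scaling let $r=1$, and put $\phi=u^*$ and $\nu=\det D^2u$. We have
$\nabla u(B_6)\subset B_7$ and, by monotonicity, $\nabla\phi(B_7)\subset B_9$. The
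Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}, which extends to convex sets by
approximation, gives
$$\inf_m\int_{B_7}(F-m)^2e^{-\phi}dx
\le\int_{B_7}\nabla F\cdot(D^2\phi)^{-1}\nabla F\,e^{-\phi}dx .$$
The oscillation of $\phi$ on $B_7$ is bounded by a constant. Taking
$F=\psi\circ\nabla\phi$ and changing variables, we find $m$ with
$\int_{B_6}(\psi-m)^2\nu\le C\int_{B_9}|\nabla\psi|_U^2$. We may assume $m=0$.

For $|p|\le1$ let $\zeta_p(y)=(3-u(y)+u(0)+p\cdot y)_+$. This function is
positive on $B_1$, vanishes outside $B_6$ and is at most $5$. Since $U$ is
divergence free, $\dv(U(\nabla u-p))=d\,\nu$. Testing with $\zeta_p\psi^2$ yields
$$\int\psi^2|\nabla\zeta_p|_U^2
=d\int\zeta_p\psi^2\nu-2\int\zeta_p\psi\,\nabla\psi\cdot U\nabla\zeta_p .$$
Hence $\int\psi^2|\nabla\zeta_p|_U^2\le C\int_{B_6}(\psi^2\nu+|\nabla\psi|^2_U)$.
On $B_1$ we have $e_i=\nabla\zeta_{e_i}-\nabla\zeta_0$, which gives the bound for
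$\int_{B_1}\psi^2\tr U$.
\end{proof}

In the next statement $G$ plays the role of $\nabla w$, and $\En$ is its energy.

\begin{proposition}\label{secant}
For two solutions $T_0,T_1$ there are a Borel vector field $G$ and a Radon
measure $\En$ on $\Gamma$ such that $G\cdot AG\le\En$ and the following holds.
\begin{itemize}
\item[a)] $\int\nabla\zeta(y)\cdot AG=0$ for all $\zeta\in C^1_c(\R^d)$.
\item[b)] $\int\zeta(y)\,d\En=-\int w(y)\nabla\zeta(y)\cdot AG$ for all
$\zeta\in C^1_c(\R^d)$.
\item[c)] The $x$-marginal of $HG$ is $\nabla f\,dx=(T_0-T_1)\,dx$.
\item[d)] Let $r\le c\,\ell(Q)$ and suppose that $|x-y|\le r$ for all
$(x,y)\in\Gamma$ with $x\in2Q$ or $y\in2Q$. Then $\tr H(Q)\le C|Q|$,
$\En(Q)\le Cr^2|Q|$ and
$$\int_{\R^d\times Q}(w-f*\rho_r)^2(y)\,\tr H\le Cr^2\,\En(2Q).$$
\end{itemize}
\end{proposition}
\begin{proof}
Replace $u_i$ by $u_i*\rho_\eps+\eps|y|^2$ and mark the associated objects by
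$\eps$. Differentiating in $t$ gives $\partial_t(u^\eps_t)^*=-w^\eps\circ T^\eps_t$
and $\partial_tT_t^\eps=-DT_t^\eps\,\nabla w^\eps(T^\eps_t)$. Therefore
\begin{equation}\label{smoothid}
f^\eps=\int_0^1w^\eps\circ T_t^\eps\,dt,\qquad
\int\big(\psi(T_0^\eps)-\psi(T_1^\eps)\big)\,d\lambda
=\int\nabla\psi\cdot A^\eps\nabla w^\eps
\end{equation}
for $\psi\in C^1_c$. We have $A^\eps\to A$ vaguely, and $\nabla w^\eps$ is locally
bounded uniformly in $\eps$. Along a subsequence $A^\eps\nabla w^\eps$ and
$\En^\eps=\nabla w^\eps\cdot A^\eps\nabla w^\eps$ converge vaguely. The block
matrix formed by these three measures is positive semidefinite. Hence the limits
have the form $AG$ and $\En$ with $G\cdot AG\le\En$.

For $\psi=\zeta$ and for $\psi=\zeta w^\eps$ the left hand side of the second
identity in \eqref{smoothid} tends to zero, since $w^\eps\to w$ locally uniformly
and $(T_0)_*\lambda=(T_1)_*\lambda$. This proves a) and b). The gradient of the
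first identity gives c).

The first two bounds in d) follow from Lemma \ref{minty} i) and
$|\nabla w|\le2r$. For the third, note that $D^2u_t^\eps\le2D^2u^\eps_{1/2}$ for
all $t$, and $D^2u^\eps_t\ge\frac12D^2u^\eps_{1/2}$ for $t\in[\frac14,\frac34]$.
Determinant and cofactor matrix are monotone on positive matrices. Thus the
$y$-marginal of $H^\eps$ is comparable to $\cof D^2u^\eps_{1/2}\,dy$, and
$(T_t^\eps)_*dx\le C\det D^2u^\eps_{1/2}\,dy$. For small $\eps$ we have
$|x-y|\le2r$ on the part of $\Gamma^\eps$ over $\frac32Q$. Let $a\in\overline Q$.
By Lemma \ref{poincare} with radius $4r$ and the first identity in
\eqref{smoothid}, there is a constant $m$ with
$$\int_{\R^d\times B_r(a)}(w^\eps-m)^2\tr H^\eps+\int_{B_{2r}(a)}(f^\eps-m)^2dx
\le Cr^2\En^\eps(\R^d\times B_{36r}(a)).$$
On $B_r(a)$ the function $(f^\eps*\rho_r-m)^2$ is at most $Cr^{-d}$ times the
second integral, and $\tr H^\eps(\R^d\times B_r(a))\le Cr^d$. So $m$ may be
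replaced by $f^\eps*\rho_r$ in the first integral. Sum over a cover of
$\overline Q$ with bounded overlap and let $\eps\to0$.
\end{proof}

For each pair of solutions we fix one choice of $G$ and $\En$ and put
$$\sE(Q)=\big(\En(Q)/|Q|\big)^{1/2},\qquad \sE^*(Q)=\sup_{k\ge0}2^{-k}\sE(2^kQ).$$

\begin{proposition}\label{cover}
There are $\gamma_0>0$ and $N<\infty$, depending only on $d$ and $\Lambda$, with
the following properties.
\begin{itemize}
\item[i)] If $T_0,T_1$ are $\gamma_0$-flat on $Q$, then
$\fint_Q|T_0-T_1|\le C\sE(2Q)$ and
$$c\,\sE^*(Q)\le\|T_0-T_1\|_Q\le C\,\sE^*(Q).$$
\item[ii)] If $\ell(Q)\ge M/\gamma_0$ and $0<s\le1$, then $\Sigma(M,Q)$ is a union
of at most $C(M)s^{-N}$ sets of $\|\cdot\|_Q$-diameter at most $s$.
\end{itemize}
\end{proposition}
\begin{proof}
Given a small $\delta$, choose $\gamma_0$ by Lemma \ref{flat} so that d) applies
to $2Q$ with $r=\delta\ell(Q)$. The same then holds for all dilates $2^kQ$. By c)
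and the Cauchy--Schwarz inequality $\fint_Q|T_0-T_1|\le C\sE(2Q)$, which also
gives the upper bound in i).

By a) we may subtract a constant $m$ from $w$ in b). Taking for $\zeta$ the square
of a cutoff function gives
$\En(Q)\le C\ell(Q)^{-2}\int_{\R^d\times2Q}(w-m)^2\tr H$. With d) we obtain
\begin{equation}\label{cacc}
\sE(Q)\le C\delta\,\sE(4Q)+C\sup_{2Q}|(T_0-T_1)*\rho_{\delta\ell(Q)}| ,
\end{equation}
where $C$ does not depend on $\delta$. Applying this to all $2^kQ$ gives
$\sE^*(Q)\le C\delta\,\sE^*(Q)+C(\delta)\|T_0-T_1\|_Q$. By d), $\sE^*(Q)$ is
finite, so a fixed small $\delta$ proves i).

Now use \eqref{cacc} on $2Q$ with a second, smaller $\delta$, decreasing
$\gamma_0$ accordingly. Together with i) it gives
$$\fint_Q|T_0-T_1|\le\tfrac14\|T_0-T_1\|_{2Q}
+C\sup_{4Q}|(T_0-T_1)*\rho_{2\delta\ell(Q)}| .$$
By the Arzel\`a--Ascoli theorem this convolution maps the unit ball of
$\|\cdot\|_{2Q}$ to a totally bounded set of functions on $4Q$, and by scaling the
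covering numbers do not depend on $Q$. Hence there is $N_0=N_0(d,\Lambda)$ such
that every family of solutions which are $\gamma_0$-flat on $Q$, with
$\|\cdot\|_{2Q}$-diameter at most $s$, splits into $N_0$ families of
$\|\cdot\|_Q$-diameter at most $s/2$. Starting from $2^kQ$, we split $\Sigma(M,Q)$
into $N_0^k$ sets of $\|\cdot\|_Q$-diameter at most $2M(k+1)2^{-k}$. This proves
ii).
\end{proof}

From now on \emph{flat} means $\gamma_0$-flat. Given cubes $Q^n$ with centers
$c_n$ and sides $\ell_n$, we write $m_n\bd m$ if
$\ell_n^{-d}m_n(c_n+\ell_n\,\cdot)\to m$ vaguely. For measures on the sets
$\Gamma^n$ below, this refers to their image under $x$, $y$ or $(x+y)/2$. By Lemma
\ref{flat} the choice does not matter.

\begin{proposition}\label{blow}
Let $T_0^n,T_1^n$ be solutions which are $o(1)$-flat on $Q^n$, and let
$\sigma_n>0$ satisfy $\|T^n_0-T^n_1\|_{Q^n}=O(\sigma_n)$. Along a subsequence, and
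after subtracting constants, $(\ell_n\sigma_n)^{-1}f_n(c_n+\ell_n\,\cdot)$
converges in $L^1_\loc$ to some $h\in H^1_\loc$. Moreover there is
$J\in L^2_\loc$ with $\dv J=0$ such that
$$\sigma_n^{-1}(T_0^n-T_1^n)\bd\nabla h,\qquad
\sigma_n^{-1}g\,(T_0^n-T_1^n)\bd J,\qquad\sigma_n^{-2}\En_n\bd J\cdot\nabla h,$$
and $|J|^2+|\nabla h|^2\le C\,J\cdot\nabla h$ almost everywhere.
\end{proposition}
\begin{proof}
Rescale $Q^n$ to the unit cube, and divide $f_n,w_n,G_n$ by $\sigma_n$ and $\En_n$
by $\sigma_n^2$. By Proposition \ref{cover} i) and compactness in $BV_\loc$, we
may assume that $f_n\to h$ in $L^1_\loc$, $A_nG_n\to J$ and $\En_n\to\bar\En$. By
c), $J$ is also the limit of $g\nabla f_n$, and $\dv J=0$ by a).

By Lemma \ref{minty} i), every limit of $\tr H_n$ is at most $C\,dx$. The
inequality $2V\cdot A_nG_n\le\En_n+V\cdot A_nV$ thus gives
$2V\cdot J\le\bar\En+C|V|^2dx$ for continuous $V$. With $V/g$ in place of $V$ we
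get the same bound for $Dh$. Hence $J,\nabla h\in L^2_\loc$ and
$(|J|^2+|\nabla h|^2)\,dx\le C\bar\En$.

For fixed small $r$ and large $n$, d) allows us to replace $w_n$ by $f_n*\rho_r$
in b) with an error $O(r)$. Therefore
$\int\zeta\,d\bar\En=-\int(h*\rho_r)\nabla\zeta\cdot J\,dx+O(r)$. Letting $r\to0$
and using $\dv J=0$ gives $\bar\En=J\cdot\nabla h\,dx$.
\end{proof}

\section{Correctors}\label{s:corr}
Fix $z$, write $S_z=\nabla\phi$ and $u=\phi^*$, and put $H=H_u$ in this section.
Proposition \ref{secant} offers two kinds of test fields: gradients in the
variable $y$ and divergence free fields in the variable $x$. We show that together
they approximate every constant field, however singular $H$ is.

Let $\mathcal H$ be the Hilbert space of equivariant vector fields on
$\R^d\times\R^d$, modulo null fields, with inner product
$(X,X')=\av{X\cdot HX'}$ and norm $\|X\|$. By Lemma \ref{minty} i), $\av{\tr H}\le C$.
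Let $\cT$ be the class of smooth equivariant functions, or vector fields, on
$\R^d$ whose derivatives of each order $\ge0$ have deterministic bounds. Let
$\mathcal V$ and $\mathcal G$ be the closures in $\mathcal H$ of
$\{V(x):V\in\cT\}$ and $\{\nabla\chi(y):\chi\in\cT\}$. By mollification,
$\mathcal V$ contains all bounded continuous equivariant fields $V(x)$.

\begin{proposition}\label{nogap}
If $X\in\mathcal V$ is orthogonal to $W(x)$ for all divergence free $W\in\cT$,
then $X\in\mathcal G$.
\end{proposition}
\begin{proof}
It suffices to prove $\operatorname{dist}(V,\mathcal G)\le\|V-X\|$ for every
$V=V(x)\in\cT$. Fix $V$ and $0<\eps<1$. Put
$$\phi_n=(1-\tfrac1n)\,\phi*\rho_{1/n}+\tfrac1{2n}|x|^2,\qquad u_n=\phi_n^*,$$
and define $(\cdot,\cdot)_n$ and $\|\cdot\|_n$ by means of $H_{u_n}$. Intensities
can be computed with the weight $\kappa((x+y)/2)$. So Lemma \ref{minty} i), iii)
and bounded convergence give
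\begin{equation}\label{normconv}
\|X_n\|_n-\|X_n\|\to0
\end{equation}
for equivariant fields $X_n$ which are uniformly bounded and uniformly Lipschitz.
We shall solve the approximation problem for $u_n$ and then improve the solution
until \eqref{normconv} applies.

\medskip
\emph{Step 1: a bounded competitor.} Let $F$ be the $x$-marginal of $HX$. Testing
with $W=e_i$ and $W=e_i\partial_k\psi-e_k\partial_i\psi$, $\psi\in\cT$, shows that
$\av F=0$ and that $F$ is curl free. Thus $F=Df$ with $f\in BV_\loc$, defined up
to a constant.

By the mean ergodic theorem $\av{|F*\rho_L|}\to0$ as $L\to\infty$. For large $L$
the maximal inequality and ergodicity show that the set where the
Hardy--Littlewood maximal function of $|F*\rho_L|$ is at most $c\eps$ is almost
surely nonempty. On this set $f*\rho_L$ is $\eps$-Lipschitz. Let $b$ be a
mollification of its largest $\eps$-Lipschitz extension. Then $|\nabla b|\le\eps$,
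and $f-b$ is equivariant.

Put $f_n=f*\rho_{1/n}$, and let $m$ be the $x$-marginal of $X\cdot HX$. For every
vector $v$ we have $2v\cdot F\le m+v\cdot D^2\phi\,v$. Mollifying and optimizing
in $v$ gives
$\nabla f_n\cdot(D^2\phi_n)^{-1}\nabla f_n\le\frac n{n-1}\,m*\rho_{1/n}$. Let
$[\cdot]_M$ denote truncation at $\pm M$. The function
$\psi_n=[f_n\circ\nabla u_n-b]_M$ is equivariant and locally Lipschitz, and
$\limsup_n\|\nabla\psi_n\|_n\le\|X\|+C\eps$. Moreover, by \eqref{div0},
$$(V,\nabla\psi_n)_n=-\av{[f_n-b\circ\nabla\phi_n]_M\dv V}
\ \longrightarrow\ \av{V\cdot D[f-b\circ\nabla\phi]_M}.$$
Truncation does not increase the variation measure. So as $M\to\infty$ the right
hand side tends to $\av{V\cdot D(f-b\circ\nabla\phi)}=(V,X-\nabla b)$. We can
therefore fix $M$ such that
\begin{equation}\label{comp}
\limsup_n\|V-\nabla\psi_n\|_n^2\le\|V-X\|^2+C\eps(1+\|V\|+\|X\|).
\end{equation}

\medskip
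\emph{Step 2: a linear equation.} Write $U=\cof D^2u_n$, $\nu=\det D^2u_n$ and
$$\cL\psi=\tr(UD^2\psi)=\dv(U\nabla\psi)=\dv\dv(\psi U).$$
Note that $\av\nu=1$ by the mass transport principle. Let $\psi\in C^{1,1}_\loc$ be
bounded and equivariant with $\av{(\cL\psi)_-}<\infty$. Applying \eqref{div0} to
$\cL\psi$ and then to $\cL(\psi^2)$ gives
\begin{equation}\label{ibp}
\av{\cL\psi}=0,\qquad\|\nabla\psi\|_n^2=-\av{\psi\,\cL\psi}.
\end{equation}
Let $t=\eps/M^2$ and let $\chi_n$ be the bounded solution on $\R^d$ of
$$\cL\chi_n=\nu\,\big(t\chi_n+(\dv V)\circ\nabla u_n\big).$$
It is obtained from Dirichlet problems on large balls, is smooth, and satisfies
$|\chi_n|\le\|\dv V\|_\infty/t$. It is unique by the maximum principle, because
$\cL u_n=d\,\nu$ and $u_n(y)\to\infty$ as $|y|\to\infty$. Hence it is equivariant.
By \eqref{ibp} it has finite energy. By \eqref{div0} it minimizes
$\|V-\nabla\psi\|_n^2+t\av{\psi^2\nu}$ among bounded, equivariant, locally
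Lipschitz $\psi$. In particular
\begin{equation}\label{chi}
\|V-\nabla\chi_n\|_n^2\le\|V-\nabla\psi_n\|_n^2+\eps .
\end{equation}
In the rest of the proof $C$ may depend on $V$ and $t$, but not on $n$. Thus
$|\chi_n|\le C$ and $|\cL\chi_n|\le C\nu$.

\medskip
\emph{Step 3: a difference of convex functions.} For small $s>0$ let $v_n$ be the
convex envelope of $u_n+s\chi_n$, and put $k_n=(v_n-u_n)/s$. Then $k_n$ is
equivariant and $|k_n|\le C$. The convex envelope of a smooth coercive function is
of class $C^{1,1}_\loc$ \cite{KK}. Let $\mathcal C=\{k_n=\chi_n\}$ be the contact
set. Almost everywhere, $\det D^2v_n=0$ off $\mathcal C$, and
$D^2v_n=D^2u_n+sD^2\chi_n\ge0$ on $\mathcal C$. As in the Alexandrov maximum
principle, the arithmetic-geometric mean inequality gives
$$\det D^2v_n\le1_{\mathcal C}\,\vartheta\nu,\qquad
\vartheta=\Big(1+\frac{s\,\cL\chi_n}{d\,\nu}\Big)^d .$$
Now $\av{\det D^2v_n}=1$ by the mass transport principle, while
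$\av{\vartheta\nu}\le1+Cs^2$ by \eqref{ibp}. Since $\vartheta\ge1/2$, we conclude
that $\av{1_{\R^d\setminus\mathcal C}\,\nu}\le Cs^2$.

The function $\cL(k_n-\chi_n)$ vanishes almost everywhere on $\mathcal C$. It is
at least $-(d/s+C)\nu$, because $v_n$ is convex. So its negative part has
intensity at most $Cs$, and by \eqref{ibp} so has its positive part. Hence
\begin{equation}\label{kn}
\|\nabla k_n-\nabla\chi_n\|_n^2\le Cs .
\end{equation}

\medskip
\emph{Step 4: smoothing.} Fix $s$. For $r\le1$ put $\psi=k_n-k_n*\rho_r$ and
$$\hat u=\tfrac14(u_n+v_n+u_n*\rho_r+v_n*\rho_r).$$
Since $D^2u_n\le4D^2\hat u$, we have
$s|\cL\psi|\le4\cL\hat u\le C\det D^2\hat u$. By \eqref{ibp} and the mass transport
principle,
$$\|\nabla\psi\|_n^2\le\frac Cs\av{|\psi|\det D^2\hat u}
=\frac Cs\,\EE\int_{[0,1)^d}|\psi(\nabla\hat u^*(x))|\,dx .$$
For fixed $\omega$ the functions $\hat u$ are locally bounded and superlinear,
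uniformly in $n$ and $r$, because $\hat u\ge u_n-C$. Hence the points
$\nabla\hat u^*(x)$ stay in a bounded set. On bounded sets the $k_n$ are uniformly
Lipschitz, being differences of locally uniformly bounded convex functions. By
bounded convergence, $\sup_n\|\nabla k_n-\nabla k_n*\rho_r\|_n\to0$ as $r\to0$.

For fixed $r$ the functions $k_n*\rho_r$ belong to $\cT$, with bounds independent
of $n$. So \eqref{normconv} applies to $V-\nabla k_n*\rho_r$. Combine it with
\eqref{comp}, \eqref{chi} and \eqref{kn}, and let $n\to\infty$, $r\to0$, $s\to0$ and
$\eps\to0$ in this order.
\end{proof}

We now use the equivalent inner product $(X,X')_g=(gX,X')$, with $g=g(x)$.

\begin{corollary}\label{corr}
For $0<\tau\le1$ there are $\chi_i\in\cT$ and divergence free $W_i\in\cT$,
$1\le i\le d$, such that
$$\Psi_i=e_i+\nabla\chi_i(y),\qquad R_i=\Psi_i-W_i(x)/g(x)$$
satisfy $\|R_i\|_g\le\tau$. The matrix $\bar a_{ik}=(\Psi_i,\Psi_k)_g$ satisfies
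$cI\le\bar a\le CI$ and $|\bar ae_i-\av{W_i}|\le C\tau$.
\end{corollary}
\begin{proof}
The fields $W/g$, with $W\in\cT$ divergence free, belong to $\mathcal V$. Subtract
from $e_i$ its $(\cdot,\cdot)_g$-orthogonal projection onto their closure. The
remainder lies in $\mathcal G$ by Proposition \ref{nogap}. This gives $\chi_i$ and
$W_i$.

By Lemma \ref{minty} iv) and \eqref{div0}, for divergence free $W\in\cT$,
$\chi\in\cT$ and $p\in\R^d$,
$$(W/g,\,p+\nabla\chi)_g=\av{W\cdot D(p\cdot S_z+\chi\circ S_z)}=\av W\cdot p .$$
Hence $\|\Psi_i\|_g^2=(\Psi_i-R_i,e_i)_g+(R_i,\Psi_i)_g$, so that
$\|\Psi_i\|_g\le C$. Likewise $\bar a_{ik}=\av{W_i}\cdot e_k+(R_i,\Psi_k)_g$.
Finally $|p|^2=(p/g,\sum_ip_i\Psi_i)_g\le C|p|\,(p\cdot\bar ap)^{1/2}$.
\end{proof}

\section{Homogenization}\label{s:hom}
We homogenize twice: first the nonlinear equation, and then the equation for the
difference of two solutions near $S_z$, uniformly in the size of that difference.

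\subsection{Solutions at large scales}

\begin{proposition}\label{nonlin}
We have $\av{|S_z-S_{z'}|}\le C|z-z'|$ for all $z,z'$. Moreover, almost surely the
following holds. If $n_i\to\infty$ and $T^i\in\Sigma(M,Q_{n_i})$, then there is
$z_*$ with $|z_*|\le M$ such that, along a subsequence,
$$\limsup_i\|T^i-S_z\|_{Q_{n_i}}\le C|z-z_*|\qquad\text{for all }z\in\QQ^d .$$
\end{proposition}
\begin{proof}
Put $\bar J(z)=\av{g\,(S_z-\id)}$. By Lemma \ref{mean} and the ergodic theorem,
$S_z-\id\bd z$ and $g\,(S_z-\id)\bd\bar J(z)$. Proposition \ref{blow} with
$\sigma_n=1$, applied to the pair $S_z,S_{z'}$, shows that $\bar J$ is Lipschitz
and strongly monotone. The limit energy density is then at most $C|z-z'|^2$, and
Proposition \ref{cover} i) gives the first claim.

Next apply Proposition \ref{blow} to the pairs $T^i,S_z$ for all $z\in\QQ^d$,
along a diagonal subsequence. Let $\nabla h$ and $J$ be the limits of $T^i-\id$
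and $g\,(T^i-\id)$. Then $\dv J=0$ and, almost everywhere,
$$|J-\bar J(z)|^2+|\nabla h-z|^2\le C\,(J-\bar J(z))\cdot(\nabla h-z)
\qquad\text{for all }z\in\QQ^d .$$
Therefore $J=\bar J(\nabla h)$. For fixed $a$ the function $h(\cdot+a)-h$ thus
solves a linear uniformly elliptic equation in divergence form with measurable
coefficients. By Proposition \ref{cover} i), the quadratic mean of $\nabla h$ over
$Q_k$ is $O(k)$, and so is that of $h(\cdot+a)-h$. By the De Giorgi--Nash estimate
\cite[Theorem 8.24]{GT} this function is constant. Hence $\nabla h$ is a constant
$z_*$, and $|z_*|\le M$.

The limit energy density of the pair $T^i,S_z$ is now at most $C|z-z_*|^2$. So
$\limsup_i\fint_{2^kQ_{n_i}}|T^i-S_z|\le C|z-z_*|$ for every $k$. The terms with
large $k$ in the definition of the norm are uniformly small.
\end{proof}

\subsection{Differences near an equivariant solution}
It is essential that $K$ in the next statement does not depend on $\eps$.

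\begin{proposition}\label{onestep}
There is $K=K(d,\Lambda)\ge1$ with the following property. For every $z$ and
$\eps>0$ there are deterministic $\eta>0$ and $L<\infty$ such that almost surely
all but finitely many lattice cubes $Q\ni0$ satisfy:
\begin{itemize}
\item[(P)] Let $T_0,T_1$ be solutions with $\|T_i-S_z\|_Q\le\eta$. Then the dyadic
subcubes $Q'\subset Q$ with $\ell(Q')\ge L$, on which $T_0,T_1$ are flat and
$$\|T_0-T_1\|_{Q'}>K\|T_0-T_1\|_Q,$$
cover a set of volume at most $\eps|Q|$.
\end{itemize}
\end{proposition}
\begin{proof}
Take the fields of Corollary \ref{corr} with $\tau=c\eps$, where $c$ is fixed at
the end. Let $H_z$ be the measure of Section \ref{s:corr}. For a bounded
continuous equivariant matrix field $F$ and $j\in\Z^d$ put
$$I_j(F,H)=\int\kappa\big(\tfrac{x+y}2-j\big)\,\tr(F\,dH).$$
Let $F_0=g\sum_i\Psi_i\otimes\Psi_i$. The stationary variables $I_j(F_0,H_z)$ have
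mean $\tr\bar a\le C$. Choose $L$ much larger than the support of $\kappa$, and
such that with probability at least $1-\eps/2$
\begin{equation}\label{Lchoice}
\sum_{j\in3Q}I_j(F_0,H_z)\le C|Q|\quad\text{for all cubes $Q$ with $\ell(Q)\ge L$
which meet $[0,1)^d$.}
\end{equation}

Consider the supremum of all $\eta\in[0,1]$ for which every lattice point lies in
only finitely many lattice cubes violating (P). It is invariant under the flow,
hence deterministic. Suppose that it vanishes, and fix a typical $\omega$. Then
there are lattice cubes $Q^n$ with $\ell_n\to\infty$ and $0\in2Q^n$, and solutions
with $\|T_i^n-S_z\|_{Q^n}\le1/n$, which violate the conclusion of (P). They are
$o(1)$-flat on $Q^n$. Apply Proposition \ref{blow} with
$\sigma_n=\|T_0^n-T_1^n\|_{Q^n}>0$. From now on $f_n$ and $G_n$ are divided by
$\sigma_n$, and $\En_n$ by $\sigma_n^2$. With $Q_0$ the centered unit cube, the
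norms of $J$ and $\nabla h$ in $L^2(4Q_0)$ are at most $C$.

\medskip
\emph{Step 1: the coefficients converge.} For each of the finitely many $F$ used
below and every $k$, we claim that
\begin{equation}\label{coef}
|Q^n|^{-1}\sum_{j\in2^kQ^n}|I_j(F,H_n)-I_j(F,H_z)|\to0 .
\end{equation}
Let $\Delta_j(m)$ be the supremum of $|I_j(F,H)-I_j(F,H_z)|$ over all pairs of
potentials with $\int_{B_m(j)}|\nabla\phi_i-S_z|\,dx\le1/m$. By Lemma \ref{minty}
these stationary variables are uniformly bounded and tend to zero as
$m\to\infty$. For fixed $m$, Markov's inequality shows that $T_0^n,T_1^n$ satisfy
the constraint for all but $o(|Q^n|)$ points $j\in2^kQ^n$. By the ergodic theorem
the upper limit in \eqref{coef} is at most $2^{kd}\,\EE\Delta_0(m)$. This proves
\eqref{coef}. In particular
$$\Psi_i\cdot A_n\Psi_k\bd\bar a_{ik},\qquad R_i\cdot A_nR_i\bd\|R_i\|_g^2\le\tau^2 .$$

\medskip
\emph{Step 2: the limit is almost harmonic.} Use Proposition \ref{secant} a) with
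the product of $\chi_i$ and a test function on scale $\ell_n$. Since $\chi_i$ is
bounded, we get $\Psi_i\cdot A_nG_n\bd J_i$. By c), the $x$-marginal of
$(W_i/g)\cdot A_nG_n$ is $W_i\cdot\nabla f_n=\dv(f_nW_i)$. After rescaling, $f_n$
converges in $L^1_\loc$ and $W_i$ converges weakly-$*$ to $\av{W_i}$. Thus
$(W_i/g)\cdot A_nG_n\bd\av{W_i}\cdot\nabla h$. The difference of these two measures
is $R_i\cdot A_nG_n$. By Step 1 and the Cauchy--Schwarz inequality,
$$\|J-\bar a\nabla h\|_{L^2(4Q_0)}\le C\tau .$$
Let $h_0$ solve $\dv(\bar a\nabla h_0)=0$ in $4Q_0$ with $h_0=h$ on the boundary.
As $\dv J=0$, we have $\|\nabla h-\nabla h_0\|_{L^2(4Q_0)}\le C\tau$. Moreover
$|\nabla h_0|\le C$ on $3Q_0$.

\medskip
\emph{Step 3: splitting the energy.} Over $3Q^n$ put
$$\Xi_n=\sum_i\partial_ih_0\big(\tfrac{y-c_n}{\ell_n}\big)\Psi_i,\qquad
\En_n'=\En_n-2\,\Xi_n\cdot A_nG_n+\Xi_n\cdot A_n\Xi_n .$$
Since $\En_n\ge G_n\cdot A_nG_n$, we have $\En_n'\ge0$ and
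\begin{equation}\label{split}
\En_n\le2\En_n'+2\,\Xi_n\cdot A_n\Xi_n\le2\En'_n+C\tr(F_0H_n).
\end{equation}
By Steps 1 and 2,
$\En_n'\bd J\cdot(\nabla h-\nabla h_0)+(\bar a\nabla h_0-J)\cdot\nabla h_0$. Let
$m_n$ be the sum of the $y$-marginal of $\En_n'$, restricted to $2Q^n$, and of
$$\sum_{j\in4Q^n}|I_j(F_0,H_n)-I_j(F_0,H_z)|\,\delta_j .$$
Its total mass is at most $(C\tau+o(1))|Q^n|$.

By the Hardy--Littlewood inequality and the ergodic theorem for the event
\eqref{Lchoice}, there is $E_n\subset Q^n$ with
$|E_n|\le(C\tau+\eps/2+o(1))|Q^n|$ such that
$$m_n(3Q)\le|Q|,\qquad\sum_{j\in3Q}I_j(F_0,H_z)\le C|Q|$$
for all cubes $Q$ with $\ell(Q)\ge L$ which meet $Q^n\setminus E_n$. Suppose in
addition that $Q\subset2Q^n$, that $3Q\subset4Q^n$, and that $T_0^n,T_1^n$ are flat
on $Q$. Then $(x+y)/2\in2Q$ for all $(x,y)\in\Gamma^n$ with $y\in Q$. So
\eqref{split} gives $\En_n(Q)\le C|Q|$.

Let $Q'$ be a dyadic subcube of $Q^n$ with $\ell(Q')\ge L$ which is not contained
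in $E_n$ and on which both maps are flat. The last bound applies to each $2^kQ'$
of side at most $\ell_n$. A dilate $2^kQ'$ of side $2^{k'}\ell_n$, $0<k'\le k$, lies
in $2^{k'+1}Q^n$ and is controlled by $\sE^*(Q^n)\le C$. Hence $\sE^*(Q')\le C$ in
our normalization. By Proposition \ref{cover} i),
$\|T^n_0-T^n_1\|_{Q'}\le K\sigma_n$ with $K=K(d,\Lambda)$. If $\tau=c\eps$ with $c$
small, then $|E_n|\le\eps|Q^n|$ for large $n$. This is a contradiction.
\end{proof}

\section{Uniqueness}\label{s:u}
Proposition \ref{onestep} concerns one pair of solutions at a time. Because the
set of solutions has finite dimension, we can control all pairs at once. Both main
theorems follow from this.

\subsection{Chaining}
Fix $0<\alpha<1$ and
$$p>\max\Big\{\frac{2N}{1-\alpha},\frac{2d}\alpha\Big\},\qquad\eps=\tfrac12(C_1K)^{-p}.$$
Let $\eta(z)$ and $L(z)$ be given by Proposition \ref{onestep}. A lattice cube $Q$
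is \emph{$z$-good} if it satisfies (P), $\ell(Q)\ge L(z)$ and
$\|S_z-\id\|_Q+\eta(z)\le\gamma_0\ell(Q)$. Almost surely all large lattice cubes
containing the origin are $z$-good.

Let $Q$ be a lattice cube and $\cF$ a family of solutions. A dyadic subcube of $Q$
is \emph{admissible} for $(\cF,z)$ if every dyadic cube $Q''$ between it and $Q$,
both included, is $z$-good and satisfies
$\sup_{T\in\cF}\|T-S_z\|_{Q''}\le\eta(z)$. All members of $\cF$ are flat on
admissible cubes.

\begin{lemma}\label{chain}
Let $\cF\subset\Sigma(M,Q)$ and $\ell(Q)\ge M/\gamma_0$. There is a function
$\Theta\ge0$ on $Q$, constant on unit lattice cubes, with
$\fint_Q\Theta^p\le C(M,\alpha,p)$ and
$$\|T-T'\|_{Q'}\le\Theta(x)\,\|T-T'\|_Q^\alpha$$
for all $T,T'\in\cF$ and all admissible $Q'\ni x$.
\end{lemma}
\begin{proof}
Let $d_x(T,T')$ be the maximum of $\|T-T'\|_{Q'}$ over the admissible $Q'\ni x$,
and zero if there is none. This is a pseudometric, continuous with respect to
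$\|\cdot\|_Q$. Fix $T,T'$ and put
$$t_i=K(C_1K)^{i-1}\|T-T'\|_Q,\qquad E_i=\{x:d_x(T,T')>t_i\}.$$
By (P), $|E_1|\le\eps|Q|$. The set $E_i$ is the disjoint union of the maximal
admissible cubes on which the norm of $T-T'$ exceeds $t_i$. On each of them this
norm is at most $C_1t_i$, by \eqref{child}. Applying (P) to these cubes gives
$|E_{i+1}|\le\eps|E_i|$. By the choice of $\eps$,
\begin{equation}\label{Lp}
\Big(\fint_Qd_x(T,T')^p\,dx\Big)^{1/p}\le C\|T-T'\|_Q .
\end{equation}

The rest is Kolmogorov's argument, with constants depending on $M$, $\alpha$ and
$p$. By Proposition \ref{cover} ii) there are $2M2^{-k}$-nets $\cF_k\subset\cF$ with
at most $C2^{kN}$ elements. Let $\Theta_k(x)$ be the maximum of $d_x(T,T')$ over
$T,T'\in\cF_k\cup\cF_{k+1}$ with $\|T-T'\|_Q\le6M2^{-k}$. By \eqref{Lp},
$(\fint_Q\Theta_k^p)^{1/p}\le C2^{2kN/p-k}$. If $T,T'\in\cF$ and
$M2^{-k}<\|T-T'\|_Q\le2M2^{-k}$, then $d_x(T,T')\le3\sum_{i\ge k}\Theta_i(x)$. Hence
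$\Theta=C\sum_{i\ge0}2^{\alpha i}\Theta_i$ has the required properties.
\end{proof}

\begin{proposition}\label{key}
For all $M$ and $\beta>0$ there are deterministic $k_0$ and $K_0$ with the
following property. Let $\Omega_n$ be the event that
$$\|T-T'\|_{Q_k}\le K_0\|T-T'\|_{Q_n}^\alpha\qquad\text{for }k_0\le k\le n$$
holds for all $T,T'\in\Sigma(M,Q_n)$ with $\|T-T'\|_{Q_n}\le1/K_0$. Then
$\liminf_n\P(\Omega_n)\ge1-\beta$.
\end{proposition}
\begin{proof}
Put $M_1=2^{d+1}M$, so that $\Sigma(M,j+Q_n)\subset\Sigma(M_1,Q_n)$ for $j\in Q_n$.
Choose $M_2\ge M_1$ larger than $\av{|S_z-\id|}$ for all $|z|\le M_1+1$. By
Proposition \ref{nonlin} and compactness, we can assign to each such $z$ a point
$\hat z$ from a fixed finite set so that
$\av{|S_z-S_{\hat z}|}\le\eta(\hat z)/4$. Let $\eta_0$ be the smallest of the
numbers $\eta(\hat z)$.

Let $0<s<1$ satisfy $C_1s^{\alpha/2}\le\eta_0/2$. Let $\mathcal N\subset\QQ^d$ be a
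$cs$-net of the ball of radius $M_1+1$ with at most $C(M)s^{-d}$ points. For
$z\in\mathcal N$ put
$$\cF_z=\{T\in\Sigma(M_2,Q_n):\|T-S_z\|_{Q_n}\le s\}.$$
Almost surely, for all large $n$, we have $S_z\in\cF_z$. By Proposition
\ref{nonlin}, for large $n$ every $T\in\Sigma(M_1,Q_n)$ is within $s/2$ of some
$S_z$ with $z\in\mathcal N$. So any two elements of $\Sigma(M_1,Q_n)$ at distance at
most $s/2$ lie in a common $\cF_z$.

Let $\Theta_z$ be the function of Lemma \ref{chain} for $(\cF_z,\hat z)$ on $Q_n$.
The proportion of points $j\in Q_n\cap\Z^d$ with
$\max_{z\in\mathcal N}\Theta_z(j)>s^{-\alpha/2}$ is $O(s^{p\alpha/2-d})$, with a
deterministic constant. Fix $s$ so small that it is at most $\beta/2$.

Call $j$ \emph{regular} if, for all $z\in\mathcal N$, all lattice cubes $Q'\ni j$ of
side at least $2^{k_0}$ are $\hat z$-good and satisfy
$\|S_z-S_{\hat z}\|_{Q'}\le\eta(\hat z)/2$. Fix $k_0$ so large that the origin is
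regular with probability at least $1-\beta/2$.

Let $j\in Q_n$ be regular with $\max_z\Theta_z(j)\le s^{-\alpha/2}$. We claim that
all dyadic subcubes $Q'\ni j$ of $Q_n$ of side at least $2^{k_0}$ are admissible
for each $(\cF_z,\hat z)$. This is clear for $Q_n$. If it holds for $Q'$, then
$\|T-S_z\|_{Q'}\le s^{\alpha/2}$ for $T\in\cF_z$. By \eqref{child}, the norm on the
next smaller cube is at most $\eta_0/2$. That cube is therefore admissible if its
side is at least $2^{k_0}$, and the claim follows.

Consequently $\|T-T'\|_{Q'}\le s^{-\alpha/2}\|T-T'\|^\alpha_{Q_n}$ for all these
cubes and all $T,T'\in\Sigma(M_1,Q_n)$ at distance at most $s/2$. Put
$K_0=2C_1^2/s$. By \eqref{child}, the event $\Omega_n$ then occurs for the
environment seen from $j$. So almost surely
$$\liminf_n|Q_n|^{-1}\#\{j\in Q_n\cap\Z^d:\theta_{-j}\omega\in\Omega_n\}\ge1-\beta .$$
Take expectations and use Fatou's lemma and stationarity.
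\end{proof}

\subsection{Proof of the main theorems}
Given $M$ and $\beta$, choose $M'\ge M$ larger than $\av{|S_z-\id|}$ for all
$|z|\le M+1$. Let $\Omega_n(M,\beta)$ be the events of Proposition \ref{key} for
$M'$ and $\beta$. With probability at least $1-\beta$ infinitely many of them
occur. Below, $M$, $\alpha$ and $\beta$ run through countable sets.

\begin{proof}[Proof of Theorem \ref{main1}]
For rational $|z|,|z'|\le M+1$ and large $n$ we have $S_z,S_{z'}\in\Sigma(M',Q_n)$.
Moreover $\|S_z-S_{z'}\|_{Q_n}\to\av{|S_z-S_{z'}|}\le C|z-z'|$. If infinitely many
$\Omega_n(M,\beta)$ occur, it follows that
$$\sup_{k\ge k_0}\|S_z-S_{z'}\|_{Q_k}\le CK_0|z-z'|^\alpha
\qquad\text{whenever }|z-z'|\le c/K_0 .$$
Since $\beta$ is arbitrary, ii) holds almost surely for rational parameters.

Extend the family to $z\in\R^d$ by continuity in $L^1_\loc$. The extension
satisfies ii). Hence, by Lemma \ref{mean}, each member satisfies \eqref{bdd} and has
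mean displacement $z$. Each member is thus the gradient of a potential. It pushes
$\lambda$ to $\mu$, because the preimages of a bounded set under the approximating
maps stay bounded. For fixed $z$ the extension agrees almost surely with the map
$S_z$ of Section \ref{s:su}, by the first part of Proposition \ref{nonlin}. This
gives iii).

It remains to show that there are no other maps. We prove that almost surely
\begin{equation}\label{crit}
\begin{gathered}
T\in\Sigma(M,Q_n)\text{ and }\omega\in\Omega_n(M,\beta)\text{ for infinitely many }n\\
\Longrightarrow\quad T=S_{z_*}\text{ for some }z_*\in\R^d .
\end{gathered}
\end{equation}
Apply Proposition \ref{nonlin} along these $n$ to obtain $z_*$. For rational $z$
close to $z_*$ and all $k\ge k_0$, the definition of $\Omega_n$ gives
$\|T-S_z\|_{Q_k}\le CK_0|z-z_*|^\alpha$. Letting $z\to z_*$ proves \eqref{crit}.

If $T$ satisfies \eqref{bdd}, then for some integer $M$ it lies in $\Sigma(M,Q_n)$
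for all large $n$. Almost surely, for every $M$ there is $\beta$ such that
infinitely many $\Omega_n(M,\beta)$ occur. So \eqref{crit} proves i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Write $q=(\id,T)_*\lambda$ and put
$$a_n=|Q_n|^{-1}\int_{\R^d\times Q_n}|x-y|^2\,dq .$$
Then $\EE a_n\le\mathfrak C(q)$, and hence $a_n=o(4^n)$ almost surely. We first
show that
\begin{equation}\label{sublin}
\operatorname*{ess\,sup}_{Q_n}|T-\id|=o(2^n).
\end{equation}
By the ergodic theorem for $\mu$ and the bound on $a_n$, every point $(a,a)$ is a
limit of points in the monotone sets $2^{-n}\supp q$. Suppose that, along a
subsequence, these sets contain points $(x_n,y_n)$ with $x_n\to x$,
$|y_n-x_n|\ge2\delta$ and $(y_n-x_n)/|y_n-x_n|\to v$. Comparing with points which
converge to $(a,a)$, where $a=x+\delta v$, contradicts monotonicity. This proves
\eqref{sublin}.

By \eqref{sublin}, $\fint_{Q_n}|T-\id|\le Ca_{n+1}^{1/2}$ for all large $n$.
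Markov's inequality and $\sum_k(k+1)^{-2}<\infty$ give
$$\limsup_n\P\big(T\notin\Sigma(M,Q_n)\big)\le C\,\mathfrak C(q)/M^2 .$$
So the hypothesis of \eqref{crit} holds with probability at least
$1-\beta-C\mathfrak C(q)/M^2$. As $M$ and $\beta$ are arbitrary, $T=S_Z$ almost
surely, where $Z=\lim_n\fint_{Q_n}(T-\id)$.

Put $\mathfrak c(z)=\av{g|S_z-\id|^2}=\mathfrak C(q_z)$. Almost surely, for all
rational $z$, rational $t\in(0,1)$ and integers $m\ge1$,
$$|Q_n|^{-1}\int_{tQ_n}\big(|S_z-\id|^2\wedge m\big)\,d\lambda
\ \longrightarrow\ t^d\av{g\,(|S_z-\id|^2\wedge m)} .$$
By Theorem \ref{main1} ii) and Proposition \ref{nonlin} this extends to all $z$
simultaneously, in particular to $z=Z$. By \eqref{sublin}, $T$ maps $tQ_n$ into
$Q_n$ for large $n$. Hence $\liminf_na_n\ge\mathfrak c(Z)$, and Fatou's lemma gives
$$\mathfrak C(q)\ge\EE\,\mathfrak c(Z).$$
For $z\ne0$ the equivariant coupling $q_z$ differs from $q_0$, by Lemma \ref{mean}.
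Uniqueness of the optimal coupling gives
$\mathfrak c(z)>\mathfrak c(0)=\mathfrak c_{e,\infty}$. If $q$ is asymptotically
optimal, we conclude that $Z=0$ almost surely.
\end{proof}

\end{document}
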